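# Exact algorithms for centers and medians in disk and pseudo-disk graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-median of a network is a set of $p$ facilities with least total distance to the demand points, and a $p$-center is one with least maximum distance. We study both problems when the network is the intersection graph of $n$ disks or pseudo-disks in the plane, every edge has length one, and facilities are placed at vertices. Given the disks, or the arrangement of the pseudo-disks, we solve both exactly in $n^{O(\sqrt p)}$ time, for arbitrary demand weights. Under the Exponential Time Hypothesis the exponent is optimal up to a constant factor, even for unit disks. The algorithms rest on a structural theorem. Although these graphs can be dense and their shortest paths can cross, ties in distance can be broken once and for all so that every set of facilities has a planar Voronoi diagram.

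## 1 Introduction

The median and center problems ask where $p$ facilities should be opened when every customer travels to the nearest one. The first objective measures total travel and the second measures the worst trip. We represent the network by a graph $G=(V,E)$ with $n$ vertices, unit edge lengths and demands $w(v)\ge 0$. Among the sets $X\subseteq V$ of size $p$, a *$p$-median* minimizes $\sum_v w(v)d(v,X)$ and a *$p$-center* minimizes $\max_v w(v)d(v,X)$. Exhaustive search takes $n^{O(p)}$ time.

Kariv and Hakimi [10] proved both problems NP-hard and solved them on trees, where Tamir [15] later obtained an $O(pn^2)$ bound for medians. Bespamyatnikh, Bhattacharya, Keil, Kirkpatrick and Segal [2] observed that trees were the only large class with a known polynomial $p$-median algorithm, and added the interval and circular-arc graphs. They also treated centers; see [5] for a linear time algorithm on interval graphs. Their median algorithm depends on a rule for ties, under which the customers between two consecutive facilities are divided at a single point of the line. The service areas thus inherit the topology of the line, however dense the graph is. We prove a two-dimensional counterpart of this fact.

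In two dimensions polynomial time is unlikely, since domination is NP-hard on unit disk graphs [6]. Separators give $n^{O(\sqrt p)}$ algorithms for Euclidean distances [9]. Marx and Pilipczuk [12] obtained this bound for covering problems in planar networks, including the $p$-center problem, and for covering points by disks or squares. Their method guesses a separator of the Voronoi diagram of the solution. For covering by overlapping objects it requires the objects to be balls of a planar metric. It therefore handles a single hop in a disk graph, but gives no bound for longer distances or for general pseudo-disks.

De Berg et al. [1] solve distance-$r$ domination in $2^{O(\sqrt n)}$ time for constant $r$ and fat objects of similar size. Friggstad et al. [8] give a quasi-polynomial approximation scheme for facility location on unit disk graphs with Euclidean edge lengths. We know of no published exact $n^{o(p)}$ algorithm for the $p$-median or $p$-center problem, even on unit disk graphs.

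A *region* is the closed set bounded by a simple closed curve in the plane. A family $\{D_v: v\in V\}$ of regions is *non-piercing* if every difference $D_u\setminus D_v$ is connected or empty. It is a *model* of $G$ if distinct vertices are adjacent exactly when their regions meet. *Pseudo-disks* are regions whose boundaries cross pairwise at most twice, and they are non-piercing. Interval and circular-arc graphs also have non-piercing models: thicken each interval or arc, making longer ones thicker. We assume throughout that a non-piercing model is given. We let $m$ be its number of boundary crossings and put $N=n+m$. For pseudo-disks, $N\le n^2$.

Raman and Ray [13] proved that the closed neighborhoods of such a graph have a *planar support*, that is, a planar graph in which each of them is connected. Raman and Singh [14] extend this to cross-free systems on surfaces, and Browne and Chang [3] construct supports for balls of planar networks. For balls of arbitrary radius in pseudo-disk graphs, Chang, Gao and Le [4] bound the VC-dimension by four. We borrow the cell bypassing operation of [13] and the recursive scheme of [12]. The new ingredients are a Voronoi diagram for the whole graph metric and a polynomial-size description of it that suffices for the recursion.

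Section 2 fixes the notation. Section 3 constructs the Voronoi diagrams (Theorem 1). Section 4 solves the $p$-median problem, and a much more general location problem, in $N^{O(\sqrt p)}$ time (Theorem 2). Section 5 treats centers, covering by pseudo-disks and the conditional lower bound.

## 2 Preliminaries

The model is in general position: boundaries meet in finitely many proper crossings, and no three share a point. Its arrangement is given combinatorially as a plane graph, together with the regions containing each face. Only the topology matters, so we take all curves to be polygonal. For disks with rational centers and radii, independent infinitesimal enlargements of the radii give general position without changing $G$, and the arrangement can be computed in polynomial time. Our time bounds omit a factor polynomial in the bit length of the numerical input.

A *cell* $c$ is a face of the arrangement. We write $K(c)$ for the set of vertices whose regions contain $c$, and call $|K(c)|$ its *depth*. For an integer $r\ge0$, the *ball* $B(v,r)$ is $\{s: d(v,s)\le r\}$. The distance to another component, or to the empty set, is $\infty$.

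The following is a discrete relative of Klein's abstract Voronoi diagrams [11].

**Definition.** A *Voronoi system* on $V$ is a planar graph $H$, with an ordering $L(q)$ of $V$ at every node $q$, that satisfies two conditions.

1. Every $s\in V$ has a *root* $\rho(s)$, a node whose ordering begins with $s$.
2. For every $S\subseteq V$ and $s\in S$, the nodes at which $s$ is the first member of $S$ induce a connected subgraph. This is the *territory* of $s$ with respect to $S$.

A *prefix set* is the set of the first $j$ entries of some $L(q)$, where $0\le j\le n$. Let $\mathrm{Pre}(q,s)$ be the set of entries that precede $s$ in $L(q)$. A path in $H$ is *$s$-monotone* if $\mathrm{Pre}(q',s)\subseteq \mathrm{Pre}(q,s)$ whenever $q'$ follows $q$ on the path.

**Lemma 1.** *In a Voronoi system there is an $s$-monotone path from every node $q$ to $\rho(s)$.*

*Proof.* Use induction on $|\mathrm{Pre}(q,s)|$. With respect to $V\setminus\mathrm{Pre}(q,s)$, the territory of $s$ contains a path from $q$ to $\rho(s)$. Every node $q'$ on it satisfies $\mathrm{Pre}(q',s)\subseteq\mathrm{Pre}(q,s)$. If equality always holds, we are done. Otherwise follow the path to the first strict inclusion and apply the induction hypothesis there. ∎

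We use two standard facts [7, Chapter 7]. A planar graph on $t$ nodes has treewidth $O(\sqrt t)$. In a graph of treewidth $\tau$ with nonnegative node weights, one can delete at most $\tau+1$ nodes so that every remaining component has at most half of the total weight.

**Lemma 2.** *Let a connected planar multigraph have $\nu$ nodes, $\nu+t-2$ edges and nonnegative node weights. One can delete $O(\sqrt t)$ nodes so that every remaining component has at most half of the total weight.*

*Proof.* Repeatedly delete nodes of degree one and suppress nodes of degree two. The result is a single node or has minimum degree three, in which case it has at most $2t-4$ nodes. Its treewidth $\tau$ is therefore $O(\sqrt t)$. Undoing the operations keeps the treewidth at most $\max(\tau,2)$. ∎

## 3 Voronoi diagrams in pseudo-disk graphs

Our goal is a Voronoi system in which every ball of $G$ is a prefix set. We describe a planar process that spreads the name of each vertex over its region. Running the process forwards and then backwards carries every name one hop. Each point of the plane will rank the vertices in the order in which their names reach it.

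### 3.1 Token model

A *map* is a finite plane graph with at least one edge. It may be disconnected and may have loops and parallel edges. Its faces are called *rooms*. A *move* draws a new edge inside a room, erases an edge, subdivides an edge, or undoes a subdivision. A *film* is a sequence of maps $M_0,\dots,M_T$, each obtained from its predecessor by a move. The reverse of a film is also a film.

Every room holds a set of *tokens*, which are elements of $V$. A room of $M_{i+1}$ receives all tokens of the rooms of $M_i$ that it intersects. So tokens are copied when a room splits and pooled when two rooms merge.

Suppose that $M_0$ has distinct *home* rooms $h(v)$, $v\in V$. Start with the token $v$ alone in $h(v)$ and with all other rooms empty. The film *generates* $G$ if the following hold.

**(G1)** Two distinct vertices are adjacent if and only if their tokens share a room of $M_T$.

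**(G2)** No move splits an empty room.

A *round* consists of the film followed by its reverse. Tokens are not reset between rounds.

**Lemma 3.** *If a film generates $G$, then after $r$ rounds the room $h(v)$ holds exactly $B(v,r)$.*

*Proof.* For rooms $\alpha$ of $M_0$ and $\beta$ of $M_T$, write $\alpha\to\beta$ if a token placed in $\alpha$ reaches $\beta$. This holds exactly when the reversed film carries a token from $\beta$ to $\alpha$. Put $K(\beta)=\{u:h(u)\to\beta\}$. By (G1), the members of $K(\beta)$ are pairwise adjacent.

Suppose that $\alpha\to\beta$ and $\alpha\to\beta'$ with $\beta\ne\beta'$. In the first run of the film, follow $\alpha$ until the room containing it is first split. By (G2) that room holds a token, which reaches both $\beta$ and $\beta'$. Hence
$$K(\beta)\cap K(\beta')\neq\emptyset. \tag{1}$$

The case $r=0$ is clear. For $r\ge1$, the token $s$ is in $h(v)$ after $r$ rounds exactly when there is a chain
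$$h(s)=\alpha_0\to\beta_1\leftarrow\alpha_1\to\beta_2\leftarrow\cdots\to\beta_r\leftarrow\alpha_r=h(v).$$
If $d(s,v)\le r$, then (G1) gives such a chain in which all the $\alpha_i$ are homes, possibly repeated.

Conversely, take any such chain. We have $s\in K(\beta_1)$, so $K(\beta_1)\subseteq B(s,1)$. For each $i<r$, either $\beta_{i+1}=\beta_i$, or the cliques $K(\beta_i)$ and $K(\beta_{i+1})$ intersect by (1). Thus $K(\beta_i)\subseteq B(s,i)$ for all $i$. Since $v\in K(\beta_r)$, we get $d(s,v)\le r$. ∎

### 3.2 Shrinking the regions

To obtain a generating film, we shrink the regions until they are disjoint and then reverse time. The main operation is the cell bypassing of Raman and Ray [13]. We give a full account because we need control of all the intermediate arrangements.

Let $c$ be a cell of maximum depth $\Delta\ge2$, and put $K=K(c)$. Each edge bounding $c$ lies on the boundary of a region in $K$, called its *owner*. Every other cell touching $c$ along an edge or at a crossing has smaller depth. Hence $\partial c$ is a disjoint union of simple closed curves. There is no hole in $c$, since the owner of an edge of the hole would enclose a point of its own exterior. So the closure of $c$ is a topological disk. There are two cases.

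**[Retirement]** The closure of $c$ is a whole region $D_y$. We delete $D_y$ from the family and regard it as empty from now on.

**[Bypass]** The boundary of $c$ consists of at least two *sides*, separated by crossings called *corners*. Consecutive sides have different owners.

The owners cannot contain the cyclic pattern $y,z,y,z$. If they did, points just outside the two $y$-sides would be joined in $D_z\setminus D_y$, and points just outside the two $z$-sides in $D_y\setminus D_z$. These would be disjoint arcs outside $c$ with alternating ends, which is impossible.

It follows that some $y$ owns exactly one side. Otherwise take two sides with the same owner at minimum cyclic distance, and a side between them. A second side of the latter's owner gives either a closer pair or the forbidden pattern.

We now perform two steps.

1. Choose a side with owner $z\ne y$, and push a short middle portion of it slightly into $c$. This *dent* shrinks $D_z$ without changing the topology of the arrangement. We keep the name $c$ for the smaller cell.
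2. Extend the $y$-side along $\partial D_y$ by a short *stub* beyond each end. Join the far ends of the stubs by an arc $\gamma$ that runs inside $D_y$, just outside the remaining sides of $c$. Cut $D_y$ along $\gamma$ and keep the part $D_y'$ that does not contain $c$.

The discarded part consists of $c$ and a thin *collar*. We say that the corners not incident with the $y$-side are *passed*. The arc $\gamma$ makes two new crossings near each passed corner, and the other two corners cease to be crossings.

**Lemma 4.** *Both operations keep the family non-piercing. After finitely many operations the remaining regions are pairwise disjoint.*

*Proof.* Only the replacement of $D_y$ by $D_y'$ needs checking. Let $u\ne y$.

If $u\notin K$, then $D_u$ misses the discarded part and $\gamma$. So $D_u\setminus D'_y=D_u\setminus D_y$. A path in $D_y\setminus D_u$ with both ends in $D'_y$ enters and leaves the discarded part through $\gamma$, and can be rerouted along $\gamma$.

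If $u\in K$, then $D_u\setminus D'_y$ is obtained from $D_u\setminus D_y$ by adding $c$ and pieces of the collar attached to it. These join $D_u\setminus D_y$ across the $y$-side, so the result is connected. The set $D_y\setminus D_u$ loses one thin strip along each side owned by $u$. Each strip borders $D'_y$ in a single subarc of $\gamma$ outside $D_u$, and paths can be rerouted along that subarc.

Each operation destroys one cell of maximum depth and creates none of that depth or greater. Hence the process terminates. ∎

**Lemma 5.** *At most $2\binom n3$ corners are passed in total, and there are $O(m+n^3)$ operations.*

*Proof.* When $y$ passes a corner of $\partial D_u$ and $\partial D_v$, charge it to the triple $\{y,u,v\}$. Fix a triple $\{a,b,e\}$. Let superscript $t$ denote time, counting each dent as a separate step, and put
$$P_a^t=\operatorname{int}D_a^t\setminus(D_b^t\cup D_e^t),\qquad P_a=\bigcup_t P_a^t .$$
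Define $P_b$ and $P_e$ symmetrically. These three sets are open. They are pairwise disjoint because regions only shrink: a point of $P_a$ stays in $D_a$ longer than in either of the other two regions.

We claim that $P_a$ is connected or empty. Until $a$ is retired, every component of $P_a^t$ meets $P_a^{t+1}$. Indeed, the only cell that $D_a$ can lose entirely is the bypassed cell $c$. If $c\subseteq P_a^t$, then $b,e\notin K(c)$. The cell across a side not owned by $a$ then lies in the same component, and part of it survives. At the last time that $D_a$ is present, its interior is a single cell, so $P_a^t$ has at most one component. The claim follows.

Suppose that $a$ passes a corner $x$ of $\partial D_b$ and $\partial D_e$. Near $x$, the quadrant outside both $D_b$ and $D_e$ lies in $P_a$, as seen before the step. The quadrants inside exactly one of them lie in $P_b$ and $P_e$, as seen after the step. So $x$ can be reached by an arc from each of the three sets. The same holds when $b$ or $e$ does the passing.

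A point is charged to this triple only once, since it belongs to all three regions before the step and not afterwards. Three charges would therefore give a plane drawing of $K_{3,3}$. This proves the first bound.

A bypass that passes $j$ corners changes the number of crossings by $2j-2$. So there are at most $m/2+2\binom n3$ bypasses, and there are at most $n$ retirements. ∎

**Lemma 6.** *A combinatorial description of a film that generates $G$ and has $O(m+n^3)$ moves can be computed in $N^{O(1)}$ time.*

*Proof.* Start with the arrangement as the map, and record the shrinking process as follows, subdividing edges where needed.

- For a retirement, draw a small loop in $c$ that encloses no other curve, and then erase $\partial D_y$. The inside of the loop is the home $h(y)$.
- For a dent, draw the new portion of the side and erase the old portion.
- For the second step of a bypass, draw $\gamma$ and erase the $y$-side. Erase the stubs if $\Delta\ge3$, but keep them if $\Delta=2$.

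New curves are drawn so as to avoid existing homes, kept stubs and the other cells of depth $\Delta$. This is possible because distinct cells of maximum depth have disjoint closures. Kept stubs lie, apart from their ends, outside all remaining regions. At the end, each remaining region, less the homes inside it, becomes the home of its vertex.

By Lemma 5 there are $O(m+n^3)$ moves. Each is a local change that can be carried out on the combinatorial description in polynomial time.

Now reverse this film. We show by induction that, after each operation is undone, the home of each still retired vertex $v$ holds $\{v\}$, and every other room holds the set of current regions that contain it. This is true at the start.

Undoing a retirement splits off a room holding $K\setminus\{y\}$ and merges it with $h(y)$. The result holds $K$.

Undoing a bypass first redraws the $y$-side and any erased stubs. Erasing $\gamma$ then unites each piece of the collar with the rest of its cell, which holds the same tokens together with $y$. All rooms are now correct except $c$, which holds $K\setminus\{y\}$. Undoing the dent splits a sliver from a room holding $K\setminus\{z\}$ and merges it into $c$. Since $z\ne y$, the room $c$ then holds $K$.

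At the end every cell $c$ of the original arrangement holds $K(c)$, which gives (G1). Redrawn stubs lie in rooms with $\Delta-2\ge1$ tokens, and all other redrawn edges lie in rooms with $\Delta-1\ge1$ tokens. This gives (G2). ∎

### 3.3 Breaking ties

Curves from different maps of a film might cross exponentially often, so we cannot afford to overlay them. We use the overlay only in the proof, and compute just the prefix sets.

**Lemma 7.** *Consider a film with $T$ moves that starts with the tokens in their homes and whose maps have at most $E_0$ edges. There is a Voronoi system on $V$ in which every set ever held by a room is a prefix set. It has $O(n(T+E_0))$ prefix sets, and they can be listed in time polynomial in $n$, $T$ and $E_0$.*

*Proof.* Extend the film by erasing all edges of the last map, one at a time. We replay it, adjusting the drawing by homeomorphisms as we go. This does not affect the token sets.

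At any moment, call the faces of the overlay of all curves drawn so far *tiles*. Let $H$ be the planar graph in which two tiles are adjacent when they share a boundary segment. The tiles of a room induce a connected subgraph of $H$. Every tile carries a list without repetitions. Initially the list of $h(v)$ is $(v)$ and all other lists are empty. We maintain three invariants.

(a) The entries of a tile's list are the tokens of its room.

(b) For all $s\in S\subseteq V$, the tiles whose lists have $s$ as their first member of $S$ induce a connected subgraph of $H$.

(c) Every edge of the current map contains a short segment, its *gate*, bordered by one tile on each side. The algorithm stores the lists of these two tiles.

*Subdividing an edge.* Slide the new vertex along the edge into the gate. Each half of the edge inherits part of the gate and the stored lists. When a subdivision is undone, keep either gate.

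*Drawing an edge in a room $\beta$.* Choose an edge bounding $\beta$, and let $g\subseteq\beta$ be a tile at its gate. By a piecewise linear homeomorphism that is the identity outside $\beta$, route the new edge through $g$. Place its gate there, and store the list of $g$ for both sides. Every tile that is cut passes its list to its pieces. The pieces of a tile are connected in $H$, and adjacent old tiles have adjacent pieces. So (b) is preserved.

*Erasing an edge.* If both sides belong to one room, no list changes. Otherwise two rooms $\beta,\beta'$ merge. Let $g\subseteq\beta$ and $g'\subseteq\beta'$ be the tiles at the gate, with lists $\Lambda$ and $\Lambda'$. Append $\Lambda'$ to every list in $\beta$ and $\Lambda$ to every list in $\beta'$, skipping repetitions. Update the stored lists in the same way. This preserves (a) and (c).

To check (b), fix $S$. A list that already meets $S$ keeps its first member of $S$. By (a), either all lists of a room meet $S$ or none does. So something changes only if exactly one of the two rooms, say $\beta'$, holds a member of $S$. In that case all of $\beta$ joins the territory containing $g'$. As $\beta$ is connected in $H$ and adjacent to $g'$, this territory stays connected.

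At the end there is one room, so every list is an ordering of $V$. Any tile inside the original home of $s$ serves as $\rho(s)$. Hence $H$ is a Voronoi system. Lists grow only at their ends, so by (a) every token set is a prefix set.

It remains to list the prefix sets. Initially they are the empty set and the singletons. Suppose that $\beta$ holds the set $\Sigma$ just before a merge. The new prefix sets at its tiles are the unions of $\Sigma$ with the prefixes of $\Lambda'$. These are the same for all tiles of $\beta$ and can be read from the stored lists. The room $\beta'$ is symmetric, so each merge adds at most $2n$ sets. ∎

Apply Lemma 7 to $n$ rounds of the film of Lemma 6. By Lemma 3 we obtain the structural theorem.

**Theorem 1.** *Let $G$ be given with a non-piercing model. There is a Voronoi system on $V$ in which every ball of $G$ is a prefix set. The family $\mathcal F$ of all its prefix sets has size $O(n^2(m+n^3))$ and can be computed in $N^{O(1)}$ time.*

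In particular, planar supports exist for balls of all radii simultaneously.

**Corollary 1.** *If $G$ has a non-piercing model, then for every nonempty $S\subseteq V$ there is a planar graph on $S$ in which every nonempty set $B(v,r)\cap S$ is connected.*

*Proof.* Contract the territories with respect to $S$. Let $B(v,r)$ be a prefix set at the node $q$, and let $s\in B(v,r)\cap S$. An $s$-monotone path from $q$ to $\rho(s)$ visits only territories of members of $B(v,r)\cap S$. So it connects $s$, within this set, to the vertex whose territory contains $q$. ∎

## 4 *p*-median in pseudo-disk graphs

We solve a more general *location problem*. Its input consists of:

- a candidate set $W_0\subseteq V$, with a rational opening cost $o(s)$ for each candidate;
- for each $v\in V$, a table $f_v:\{0,\dots,n-1,\infty\}\to\mathbb Q$;
- integers $p\ge 1$ and $\delta\ge1$.

A set is *separated* if its members have pairwise distance at least $\delta$. The task is to find a separated set $X\subseteq W_0$ of size $p$, if there is one, that minimizes
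$$\mathrm{cost}(X)=\sum_{s\in X}o(s)+\sum_{v\in V}f_v(d(v,X)).$$
The costs may be negative, and the tables need not be monotone.

Suppose that the facilities of a set $Z$ are already open, and let $W\subseteq V\setminus Z$. The *interaction graph* $I(Z,W)$ has vertex set $W$. It joins $s$ and $s'$ if some vertex of $G$ is strictly closer to each of them than to $Z$.

**Lemma 8.** *Let $W_1,\dots,W_l$ be the components of $I(Z,W)$, and let $X_i\subseteq W_i$ be sets of candidates. Then*
$$\mathrm{cost}\Big(Z\cup\bigcup_i X_i\Big)-\mathrm{cost}(Z)=\sum_i\big(\mathrm{cost}(Z\cup X_i)-\mathrm{cost}(Z)\big). \tag{2}$$
*If $d(s,Z)\ge\delta$ for all $s\in W$, then vertices in different components are at distance at least $\delta$.*

*Proof.* For each $v$, the members of $W$ that are closer to $v$ than $Z$ is lie in one component. So $v$ contributes to at most one term on the right of (2), and it contributes the same amount on the left. Opening costs are additive. Finally, if $d(s,s')<\delta\le d(s,Z)$, then the vertex $s$ itself witnesses that $s$ and $s'$ are joined. ∎

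The next lemma says that opening a few facilities and forbidding a few prefix sets divides any solution evenly. Its conclusion does not mention $H$, which is why the algorithm never has to build that graph.

**Lemma 9.** *There is an absolute constant $C$ with the following property. For all $\emptyset\ne X\subseteq S\subseteq V$, there are a set $Z_0\subseteq S$ of size at most $C\sqrt{|S|}$ and a union $F$ of at most $C\sqrt{|S|}$ members of $\mathcal F$ such that:*

1. *$F\cap S=\emptyset$;*
2. *for all $Z\supseteq Z_0$ and $W\subseteq V\setminus(Z\cup F)$, every component of $I(Z,W)$ contains at most $|X|/2$ members of $X$.*

*Proof.* Take the Voronoi system of Theorem 1. We may attach leaves that copy their neighbor's ordering, and add edges while keeping planarity. So assume that $H$ is a plane triangulation with $\nu\ge3$ nodes.

Let $\lambda(q)$ be the first member of $S$ in $L(q)$. If $q\ne\rho(\lambda(q))$, let the parent of $q$ be the next node on a shortest $\lambda(q)$-monotone path to $\rho(\lambda(q))$. Such a path exists by Lemma 1. The parent has the same value of $\lambda$ and a shorter such path. We obtain a spanning forest of $H$ with one tree for each member of $S$.

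Let $H^*$ be the dual of $H$ without the edges dual to the forest. It is connected because a forest contains no cycle. It has $2\nu-4$ nodes and $(3\nu-6)-(\nu-|S|)$ edges, so Lemma 2 applies with $t=|S|$. For every $x\in X$, put one unit of weight on a triangle incident with $\rho(x)$. We get a set $\Theta$ of $O(\sqrt{|S|})$ triangles such that every component of $H^*-\Theta$ has weight at most $|X|/2$.

Let $Q$ be the set of nodes of these triangles. Let $Y$ consist of the nodes of $Q$ and all their ancestors in the forest. Define
$$Z_0=\{\lambda(q):q\in Q\},\qquad F=\bigcup_{q\in Q}\mathrm{Pre}(q,\lambda(q)).$$
The size bounds and the first assertion are immediate.

*Claim. Every component of $H-Y$ contains the roots of at most $|X|/2$ members of $X$.*

We show that, for $q\notin Y$, all triangles at $q$ lie in one component of $H^*-\Theta$. No child of $q$ is in $Y$, so we may use induction from the leaves of the forest. No triangle at $q$ belongs to $\Theta$. Consider two consecutive triangles around $q$, sharing the edge $qq'$. If $qq'$ is not in the forest, they are adjacent in $H^*-\Theta$. If $q'$ is a child of $q$, they lie in one component by induction. Only the edge to the parent remains, and one missing link does not disconnect a cyclic sequence.

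Adjacent nodes of $H-Y$ share a triangle. Hence all triangles incident with one component of $H-Y$ lie in one component of $H^*-\Theta$. The claim follows from the choice of weights.

Now let $s\in W$. Every $q'\in Y$ lies on the forest path from some $q\in Q$ to its root, so $\mathrm{Pre}(q',\lambda(q))\subseteq F$. Since $s\notin F\cup Z_0$, we conclude that
$$\text{at every node of } Y \text{, some member of } Z_0 \text{ precedes } s. \tag{3}$$
In particular $\rho(s)\notin Y$.

Suppose that $s$ and $s'$ are joined in $I(Z,W)$. Then some ball contains both and misses $Z$. By Theorem 1 this ball is a prefix set at some node $q$. No member of $Z_0$ precedes $s$ at $q$, or anywhere on an $s$-monotone path from $q$ to $\rho(s)$. By (3) this path avoids $Y$. The same holds for $s'$, so $\rho(s)$ and $\rho(s')$ lie in one component of $H-Y$. The second assertion now follows from the claim. ∎

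We can now guess the separator and recurse, as in [12]. The procedure $\mathrm{Solve}(Z,W,k)$ is called with a separated set $Z$, a set $W$ of candidates at distance at least $\delta$ from $Z$, and an integer $k\le p-|Z|$. It returns a separated $k$-element set $X\subseteq W$ minimizing $\mathrm{cost}(Z\cup X)$, or reports that none exists.

For $k=0$ it returns $\emptyset$. Otherwise let $b=C\sqrt{|Z|+k}$. For every separated $Z_1\subseteq W$ with $|Z_1|\le\min(b,k)$, and every union $F$ of at most $b$ members of $\mathcal F$, do the following.

1. Put $Z'=Z\cup Z_1$ and $W'=\{s\in W\setminus F: d(s,Z')\ge\delta\}$. Find the components $W_1,\dots,W_l$ of $I(Z',W')$.
2. Call $\mathrm{Solve}(Z',W_i,j)$ for every $i$ and every integer $j$ with $0\le j\le\min(k/2,\,k-|Z_1|)$.
3. Choose one returned set for each component so that the sizes add up to $k-|Z_1|$ and the total change in cost is least. By (2) this is a knapsack recurrence with $O((l+1)k)$ states. If such a choice exists, record the union of these sets with $Z_1$.

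Return the best recorded set.

**Theorem 2.** *Given a non-piercing model of $G$, the location problem can be solved deterministically in $N^{O(\sqrt p)}$ time and polynomial space.*

*Proof.* Compute all distances and the family $\mathcal F$, and call $\mathrm{Solve}(\emptyset,W_0,p)$.

We prove correctness by induction on $k$. Every recorded set is feasible by Lemma 8. Let $X$ be optimal for a call with $k\ge1$, and apply Lemma 9 with $S=Z\cup X$. The procedure tries the resulting $F$ together with $Z_1=Z_0\cap X$. For this choice $Z'\supseteq Z_0$ and $X\setminus Z_1\subseteq W'$, and every $W_i$ contains at most $k/2$ members of $X$. So step 2 includes the sizes $j=|X\cap W_i|$. By induction and (2), step 3 records a set at least as good as $X$.

At recursion depth $i$ we have $k\le p/2^i$, so calls with $k\ge1$ occur on at most $\ell=\lfloor\log_2p\rfloor+1$ levels. Each level adds at most $C\sqrt p$ vertices to $Z$. At depth $i$, therefore,
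$$b\le b_i:=C\sqrt{p/2^i}+C\sqrt{C\ell\sqrt p}.$$
A call at this depth does $N^{O(b_i+1)}$ work and makes at most that many further calls. Since
$$\sum_{i<\ell}(b_i+1)=O\big(\sqrt p+\ell^{3/2}p^{1/4}\big)=O(\sqrt p),$$
the total time is $N^{O(\sqrt p)}$. Enumerating the guesses one at a time uses polynomial space. ∎

Take $W_0=V$, $\delta=1$, zero opening costs and $f_v(j)=w(v)j$, with a sufficiently large number in place of $j=\infty$.

**Corollary 2.** *Given a non-piercing model, a $p$-median can be found in $N^{O(\sqrt p)}$ time. For a given family of $n$ disks, or a given arrangement of $n$ pseudo-disks, the time is $n^{O(\sqrt p)}$.*

## 5 *p*-center in pseudo-disk graphs

The center problem reduces to polynomially many instances of the location problem.

**Theorem 3.** *Given a non-piercing model, a $p$-center can be found in $N^{O(\sqrt p)}$ time. For a given family of $n$ disks, or a given arrangement of $n$ pseudo-disks, the time is $n^{O(\sqrt p)}$.*

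*Proof.* If the optimum is finite, it is one of the at most $n^2$ numbers $w(v)j$ with $0\le j<n$. For each such number $R$, let $f_v(j)=1$ if $w(v)j>R$ and $f_v(j)=0$ otherwise, where $0\cdot\infty=0$. Take $W_0=V$, $\delta=1$ and zero opening costs. The sets of cost zero are exactly those with objective value at most $R$. Apply Theorem 2 and keep the least feasible $R$. If there is none, every set is optimal. ∎

Even for a single hop, Theorem 2 extends the covering algorithms of [12] for disks and squares, because no underlying metric is needed.

**Corollary 3.** *Given an arrangement of pseudo-disks and a set of points located in its cells, with $n$ objects in all, one can find in $n^{O(\sqrt p)}$ time $p$ pseudo-disks covering the most points, and $p$ points hitting the most pseudo-disks.*

*Proof.* Replace the points by disjoint tiny disks inside their cells. Let the objects of one kind be the candidates. Charge each object of the other kind one unit if its distance from $X$ exceeds one. ∎

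For the lower bound we use a theorem of Marx, as stated in [12, Section 1]. Under the Exponential Time Hypothesis (ETH), there is no computable function $g$ such that one can decide in $g(p)\,n^{o(\sqrt p)}$ time whether the intersection graph of $n$ given unit disks has a dominating set of size $p$. With unit demands, a set of $p$ vertices is dominating exactly when its center objective is at most $1$, and exactly when its median objective is $n-p$. So our exponent cannot be improved.

**Corollary 4.** *Under ETH, neither the $p$-median nor the $p$-center problem can be solved in $g(p)\,n^{o(\sqrt p)}$ time for any computable $g$, even for unit demands and a given family of unit disks.*

**Remark.** The non-piercing assumption cannot simply be dropped from Theorem 2. Under ETH, covering points by $p$ axis-parallel rectangles from a given family has no $g(p)\,n^{o(p)}$ algorithm [12, Theorem 1.10], and it is an instance of the location problem as in Corollary 3. Our algorithm uses the model only to compute $\mathcal F$. We leave open whether $n^{O(\sqrt p)}$ time is possible when only the graph is given.
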